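# A Phase Transition in Testing Mixtures of Unate Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of monotone distributions over $\{\pm1\}^n$ is monotone, but a mixture of unate distributions need not be unate. We ask how many samples it takes to test uniformity of such a mixture. For a single component, the answer is $\widetilde\Theta(n^{3/2})$ (Lee, Nadimpalli, Qiao, and Rubinfeld, 2026).

- **Two Components:** The sample complexity has a phase transition in the distance parameter $\varepsilon$. For constant $\varepsilon$, it is $2^{\widetilde\Theta(n^{1/2})}$ if $\varepsilon<1/4$ and $2^{\widetilde\Theta(n^{1/3})}$ if $1/4\le\varepsilon<1$. If the lighter component has weight at most $\alpha$, the transition moves to $\alpha(1-\alpha)$. We also determine the exponent, up to logarithmic factors, throughout the critical window.
- **Many Components:** For $k$ components and small $\varepsilon$, the sample complexity is $2^{\widetilde\Theta(\sqrt{n\log k}/\varepsilon)}$, provided that $\log_2 k\le(\varepsilon^2n)^{1/3}$. Both phases occur for every constant $k\ge 2$.

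All of the upper bounds also hold for running time. The main tool is a structural lemma: if a density is almost $d$-wise independent for $d\gg n^{1/3}$, then every unate function below it is essentially bounded by $1$.

## 1 Introduction

Testing whether an arbitrary distribution over $\{\pm1\}^n$ is uniform or $\varepsilon$-far from uniform takes $\Theta(2^{n/2}/\varepsilon^2)$ samples [Pan08]. A promise about the shape of the distribution can remove the exponential. For *monotone* distributions, $O(n/\varepsilon^2)$ samples suffice [RS09, ACS10]. Lee, Nadimpalli, Qiao, and Rubinfeld [LNQR26] recently introduced *unate* distributions, which become monotone after an unknown set of coordinates is negated. They showed that for these the right dependence on $n$ is $\widetilde\Theta(n^{3/2})$.

The two classes differ in a basic way: the monotone distributions form a convex set, and the unate distributions do not. This raises a question with no counterpart in the monotone setting:

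> *How hard is it to test uniformity of a mixture of a few unate distributions?*

There are two reasons to ask.

- Such mixtures model a population made up of groups that disagree about the preferred direction of some features. They include mixtures of product distributions.
- Every point mass is unate, so every distribution is a mixture of $2^n$ unate ones. The number of components therefore interpolates between the setting of [LNQR26] and the unrestricted one.

To our knowledge, the only bounds previously available for two components are the ones inherited from these extremes, namely $\widetilde\Omega(n^{3/2})$ and $O(2^{n/2}/\varepsilon^2)$. At both extremes, replacing one small constant $\varepsilon$ by another barely matters. For mixtures, we show that the choice of constant can change the power of $n$ in the exponent.

### 1.1 Our Results

**Definition 1.** A *$k$-mixture* is a convex combination of at most $k$ unate distributions over $\{\pm1\}^n$. For $\alpha\in(0,1/2]$, let $\mathcal M_\alpha$ be the class of distributions $(1-a)\mathcal D_1+a\mathcal D_2$, where $\mathcal D_1,\mathcal D_2$ are unate and $0\le a\le\alpha$.

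Thus $\mathcal M_{1/2}$ is the class of all $2$-mixtures. Let $\mathcal U$ denote the uniform distribution. An *$\varepsilon$-tester* for a class receives i.i.d. samples from an unknown member $\mathcal D$. With probability at least $9/10$, it must accept if $\mathcal D=\mathcal U$ and reject if $\mathrm{d_{TV}}(\mathcal D,\mathcal U)\ge\varepsilon$.

Throughout, $\alpha$ is fixed, hidden constants may depend on it, and $n$ is sufficiently large.

#### 1.1.1 Mixtures of Two Unate Distributions

Write $(t)_+=\max\{t,0\}$, and set
$$\varepsilon_\alpha:=\alpha(1-\alpha),\qquad L:=n^{1/3}+\frac{\sqrt{n\,(\varepsilon_\alpha-\varepsilon)_+}}{\varepsilon}.$$
Our main result is that the sample complexity is $2^{\widetilde\Theta(L)}$.

**Theorem 2.** *Let $n^{-1/2}\le\varepsilon<1$. There is an $\varepsilon$-tester for $\mathcal M_\alpha$ (Algorithm 1) that uses $2^{O(L\log^2n)}$ samples and time. If $\varepsilon\ne\varepsilon_\alpha$ is a constant, the bound improves to $2^{O(L\log n)}$.*

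**Theorem 3.** *There is a constant $c>0$ such that, for $n^{-1/2}\le\varepsilon\le1-2^{-cn^{1/3}}$, every $\varepsilon$-tester for $\mathcal M_\alpha$ draws $2^{\Omega(L)}$ samples. This holds even if one component is promised to be increasing and the other decreasing.*

For the class of all $2$-mixtures, the two theorems give the following picture.

| Distance $\varepsilon$ | Logarithm of the sample complexity |
|---|---|
| $n^{-1/2}\le\varepsilon\le 1/4-\Omega(1)$ | $\widetilde\Theta(\sqrt n/\varepsilon)$ |
| $\varepsilon=1/4-n^{-b}$, for fixed $0<b\le1/3$ | $\widetilde\Theta(n^{(1-b)/2})$ |
| $1/4-n^{-1/3}\le\varepsilon\le1-2^{-cn^{1/3}}$ | $\widetilde\Theta(n^{1/3})$ |

Theorem 3 also shows that the polynomial bounds of [RS09, LNQR26] are fragile. A second component of weight $0.01$ can hide a distance of $1-o(1)$ from every polynomial-sample tester.

#### 1.1.2 Mixtures of Many Unate Distributions

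**Theorem 4.** *Let $k\ge2$ and $n^{-1/2}\le\varepsilon<1$. There is an $\varepsilon$-tester for $k$-mixtures that uses $n^{O(\sqrt{n\log k}\,\log(e/\varepsilon)/\varepsilon)}$ samples and time. If $k$ and $\varepsilon>1-1/k$ are constants, then $n^{O(n^{1/3})}$ samples and time suffice.*

**Theorem 5.** *There is a constant $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $1\le\log_2k\le(\varepsilon^2n)^{1/3}$, every $\varepsilon$-tester for $k$-mixtures draws $2^{\Omega(\sqrt{n\log k}/\varepsilon)}$ samples. If $k\ge2$ and $\varepsilon<1-(3/4)^{\lfloor\log_2k\rfloor}$ are constants, every $\varepsilon$-tester draws $2^{\Omega(\sqrt n)}$ samples.*

### 1.2 Main Ideas

Write the density of a $2$-mixture with respect to $\mathcal U$ as $f=g+h$, where $g,h\ge0$ are unate.

**Upper Bound.** The tester checks that the Fourier coefficients of $f$ of degree at most $2d$ are negligible. We show in three steps that a mixture passing this check is close to uniform.

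1. Once $d\gg n^{1/3}$, neither $g$ nor $h$ can noticeably exceed $1$ (Lemma 8). The reason is that a function supported where $f$ exceeds $1$ must have substantial weight above degree $d$. However, if $g$ is increasing, then $\{g>1\}$ is an up-set. One-sided noise preserves support in an up-set, and after a reweighting it removes almost all weight above degree $d$.
2. If $g,h\le1$ have opposite orientations, then Harris's correlation inequality bounds the distance to uniform by $\varepsilon_\alpha$. This is the source of the threshold.
3. If the distance is just below $\varepsilon_\alpha$, then Harris's inequality is nearly tight. Talagrand's strengthening of it then forces $f$ to have small total influence. But an $\varepsilon$-far density that passes the check has total influence $\widetilde\Omega(\varepsilon d)$ (Lemma 9).

**Lower Bound.** Below the threshold, we take $f=F+(1-F')$ for two independent random monotone DNFs $F$ and $F'$. The average of $f(x)$ over the construction is exactly $1$ at every point.

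Above the threshold, some component must exceed $1$, so we settle for matching $\mathcal U$ on the $\Theta(n^{2/3})$ central layers. On those layers we decompose $\mathcal U$ into increasing and decreasing pieces, each supported on a subcube of codimension $\Theta(n^{1/3})$. We then keep a sparse random set of pieces. A tester must either see the same piece twice or see a point outside the central layers, and both events take $2^{\Omega(n^{1/3})}$ samples.

### 1.3 Related Work

The closest works are [RS09] and [LNQR26]. Subsampling a decomposition into subcubes is the method of Rubinfeld and Servedio [RS09]. Rubinfeld and Vasilyan [RV20] used it to prove a $2^{\Omega(n^{0.49})}$ lower bound for *tolerant* uniformity testing of monotone distributions. In our problem, the null hypothesis is exactly uniform.

The exponent $1/3$ appears in work of Chen, Guo, Li, Lin, and Sun [CGLLS22]. They distinguish $k$-monotone Boolean functions from random functions using $\exp(\widetilde O(n^{1/3}k^{2/3}))$ labeled examples. They balance the cost of reaching far layers against the Fourier concentration available there, and the same balance underlies Lemma 8. Their argument works on slices and uses that the function is Boolean. Ours must handle unbounded densities and unknown orientations.

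The exponent $1/2$ is familiar from learning monotone functions [BT96, BBL98], and random monotone DNFs of width about $\sqrt n$ go back to Talagrand [Tal96]. The influence bound in Section 4.1 adapts Kane's $O(\sqrt{n\log k})$ bound for intersections of halfspaces [Kan14]. Estimating low-degree Fourier coefficients is the standard way to test bounded independence [AAKMRX07, OZ18]. Lemma 7 is in the spirit of Fourier-analytic bounds for codes [FT05, NS09].

### 1.4 Discussion

We leave two questions open.

**The Threshold for More Components.** For constant $k\ge3$, we show that the $n^{1/2}$ phase ends somewhere between $1-(3/4)^{\lfloor\log_2k\rfloor}$ and $1-1/k$. We do not know where it ends, or whether there is only one transition.

**Logarithmic Factors.** For constant $\varepsilon\neq\varepsilon_\alpha$, the exponents in Theorems 2 and 3 differ by a factor of $O(\log n)$. We do not determine which is tight.

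## 2 Preliminaries

Expectations, norms and inner products of functions on the cube are taken under $\mathcal U$. We identify $\mathcal D$ with its *density* $f=2^n\mathcal D$, so that
$$\mathrm{d_{TV}}(\mathcal D,\mathcal U)=\mathbf E(f-1)_+=\mathbf E(1-f)_+.$$
In particular, this distance is at least the measure of $\{f=0\}$.

The words "increasing" and "decreasing" are meant in the weak sense. A function $g$ is unate with *orientation* $\sigma\in\{\pm1\}^n$ if $g(\sigma_1x_1,\dots,\sigma_nx_n)$ is increasing. We write $s(x)=\sum_ix_i$, and $|x|$ for the number of coordinates equal to $+1$.

### 2.1 Influence and Correlation

We use standard Fourier notation [O'D14]. The parts of $u$ of degree at most $d$ and above $d$ are $u^{\le d}$ and $u^{>d}$. The operator $\mathrm T_\rho$ multiplies $\widehat u(S)$ by $\rho^{|S|}$, and $\mathrm E_J$ averages over the coordinates in $J$. Set
$$\partial_iu(x)=\tfrac12\big(u(x^{i\to+1})-u(x^{i\to-1})\big),\qquad \mathbf I[u]=\sum_i\|\partial_iu\|_1.$$

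If $g$ has orientation $\sigma$, then $\|\partial_ig\|_1=\sigma_i\widehat g(i)$. Changing one coordinate at a time gives, for $\rho\in[0,1]$,
$$\|u-\mathrm T_\rho u\|_1\le(1-\rho)\,\mathbf I[u],\qquad\|u-\mathrm E_Ju\|_1\le\sum_{i\in J}\|\partial_iu\|_1.\tag{1}$$
We also use the identities
$$\mathbf I[\mathbf 1_A]=2\sum_S|S|\,\widehat{\mathbf 1_A}(S)^2,\qquad \mathbf I[u]=\int_{\mathbb R}\mathbf I[\mathbf 1_{\{u>t\}}]\,dt.\tag{2}$$

The next inequality is due to Talagrand [Tal96]. The form for bounded functions is in [KKM16, Section 2.3].

**Theorem 6.** *Let $u,v:\{\pm1\}^n\to[-1,1]$ be increasing, and let $W=\sum_i\widehat u(i)\widehat v(i)\in[0,1]$. Then $\mathbf{Cov}[u,v]\ge cW/\ln(e/W)$ for a universal constant $c>0$.*

In particular $\mathbf{Cov}[u,v]\ge0$, which is Harris's inequality [Har60].

### 2.2 Flat Densities

Fix $\gamma:=n^{-2}$. Call a density $f$ *$d$-flat* if
$$\sum_{1\le|S|\le2d}|\widehat f(S)|\le\gamma.$$
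Flatness is preserved by negating coordinates and by applying $\mathrm E_J$. Every Fourier coefficient of a square $P^2$ is at most $\mathbf E[P^2]$ in absolute value. Hence a $d$-flat density satisfies
$$\mathbf E[fP^2]\le(1+\gamma)\,\mathbf E[P^2]\qquad\text{whenever }\deg P\le d.\tag{3}$$

**Lemma 7.** *Let $f$ be $d$-flat and let $2\gamma\le\eta\le1$. If $\phi$ vanishes outside $A=\{f\ge1+\eta\}$, then $\|\phi^{>d}\|_2^2\ge\frac\eta4\|\phi\|_2^2$.*

*Proof.* Let $P=\phi^{\le d}$. By Cauchy–Schwarz and (3),
$$\|P\|_2^2=\langle\phi,\mathbf 1_AP\rangle\le\|\phi\|_2\sqrt{\frac{\mathbf E[fP^2]}{1+\eta}}\le\|\phi\|_2\|P\|_2\sqrt{\frac{1+\gamma}{1+\eta}}.$$
Therefore $\|\phi^{>d}\|_2^2=\|\phi\|_2^2-\|P\|_2^2\ge\frac{\eta-\gamma}{1+\eta}\|\phi\|_2^2\ge\frac\eta4\|\phi\|_2^2$. $\square$

## 3 Testing Mixtures of Two Unate Distributions

Section 3.1 proves Theorem 2, and Section 3.2 proves Theorem 3.

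### 3.1 Upper Bound

#### 3.1.1 Warm-Up: Bounded Components

Suppose that $f=g+h$ is a density, with $g$ increasing, $h$ decreasing and $\mathbf E h\le\alpha$. Suppose also that $g$ and $h$ take values in $[0,1]$. Then $(1-g)(1-h)\ge0$, so $(g+h-1)_+\le gh$. Harris's inequality now gives
$$\mathrm{d_{TV}}(\mathcal D,\mathcal U)\le\mathbf E[gh]\le\mathbf Eg\cdot\mathbf Eh\le\varepsilon_\alpha.$$
So with opposite orientations, a mixture at distance more than $\varepsilon_\alpha$ has a component that exceeds $1$.

#### 3.1.2 Main Technical Lemmas

The first lemma says that such an excess is visible at degree about $n^{1/3}$.

**Lemma 8.** *Let $1\le d\le n$, let $f$ be a $d$-flat density, and let $g$ be unate with $0\le g\le f$. Then*
$$\mathbf E(g-1)_+\le2\gamma+221\zeta,\qquad\text{where }\ \zeta:=\exp\Big(-\tfrac1{64}\sqrt{d^3/n}\Big).$$

The second is a Poincaré-type inequality for flat densities. It makes no unateness assumption.

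**Lemma 9.** *If a $d$-flat density $f$ is $\varepsilon$-far from uniform and $\varepsilon\ge16\gamma$, then*
$$\mathbf I[f]\ge\frac{\varepsilon d}{4\ln(44/\varepsilon)}.$$

We derive Theorem 2 from these lemmas, and then prove them in Sections 3.1.4 and 3.1.5.

#### 3.1.3 Proof of Theorem 2

> **Algorithm 1:** $\texttt{Flatness-Test}(\mathcal D,d)$
>
> **Input:** Samples from $\mathcal D$, and an integer $1\le d\le n$
>
> **Output:** "Accept" or "reject"
>
> 1. Let $M$ be the number of sets $S\subseteq[n]$ with $1\le|S|\le2d$. Draw $\lceil8M^2\gamma^{-2}\ln(20M)\rceil$ samples.
> 2. For each such $S$, compute the empirical mean of $\prod_{i\in S}x_i$.
> 3. Accept if all of these means have absolute value at most $\gamma/(2M)$. Otherwise, reject.

The algorithm uses $n^{O(d)}$ samples and time. By Hoeffding's inequality, with probability at least $9/10$ every empirical mean is within $\gamma/(2M)$ of $\widehat f(S)$. In that event the algorithm accepts $\mathcal U$ and rejects any density that is not $d$-flat.

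It therefore suffices to choose $d$ so that no $d$-flat member of $\mathcal M_\alpha$ is $\varepsilon$-far from uniform. The choice $d=n$ always works, since it forces $\|f-1\|_\infty\le\gamma$. We use it whenever the value given below exceeds $n$.

Suppose that $f=g+h$ is $d$-flat and $\varepsilon$-far, where $g,h\ge0$ are unate and $\mathbf Eh\le\alpha$.

**Reducing to opposite orientations.** Negate coordinates so that $g$ is increasing. Let $J$ be the set of coordinates in which $h$ is also increasing. For $i\in J$ we have $\|\partial_if\|_1=\widehat f(i)$, so (1) and flatness give $\|f-\mathrm E_Jf\|_1\le\gamma$.

Replace $f,g,h$ by their images under $\mathrm E_J$. Now $g$ is increasing, $h$ is decreasing, and their means are unchanged. The density $f$ is $d$-flat and $(\varepsilon-\gamma)$-far from uniform.

**Truncating.** Let $G=\min\{g,1\}$, $H=\min\{h,1\}$ and $\xi=5\gamma+442\zeta$. Lemma 8 gives
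$$\|g-G\|_1+\|h-H\|_1\le\xi-\gamma.\tag{4}$$
As in the warm-up, $\varepsilon-\gamma\le\mathbf E(f-1)_+\le\xi-\gamma+\mathbf E[GH]$. Since $\mathbf EG\cdot\mathbf EH\le\varepsilon_\alpha$, we obtain
$$0\le\mathbf{Cov}[G,-H]\le\varepsilon_\alpha-\varepsilon+\xi.\tag{5}$$

If $\varepsilon>\varepsilon_\alpha$ is a constant, then (5) is a contradiction for $d=\lceil Cn^{1/3}\rceil$ with $C$ large enough. This proves the theorem in that case.

**The general case.** Assume $d\ge Cn^{1/3}\log^{2/3}n$, so that $\xi\le1/(2n)$. Put
$$\Delta=(\varepsilon_\alpha-\varepsilon)_++\tfrac1n,\qquad a_i=\widehat G(i)\ge0,\qquad b_i=-\widehat H(i)\ge0,\qquad W=\sum_ia_ib_i.$$
Theorem 6 and (5) give $W/\ln(e/W)=O(\Delta)$. Either $W\le\Delta$ or $\ln(e/W)\le\ln(e/\Delta)$, and in both cases $W=O(\Delta\ln(e/\Delta))$.

Flatness forces the two components to have nearly the same influences. Indeed, (4) gives
$$|a_i-b_i|=|\widehat G(i)+\widehat H(i)|\le|\widehat f(i)|+\xi-\gamma\le\xi.$$
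Hence $a_i+b_i\le2\sqrt{a_ib_i}+\xi$. Using (4) again and then Cauchy–Schwarz,
$$\mathbf I[f]\le\sum_i\big(\widehat g(i)-\widehat h(i)\big)\le\sum_i\big(2\sqrt{a_ib_i}+2\xi\big)\le2\sqrt{nW}+1=O\Big(\sqrt{n\Delta\ln(e/\Delta)}\Big).$$
This contradicts Lemma 9, applied with distance $\varepsilon/2$, if $C$ is large enough and
$$d=\left\lceil Cn^{1/3}\log^{2/3}n+C\,\frac{\ln(e/\varepsilon)}{\varepsilon}\sqrt{n\Delta\ln(e/\Delta)}\right\rceil.$$

If $\varepsilon\le\varepsilon_\alpha/2$ then $\Delta=\Theta(1)$, and otherwise $\varepsilon=\Theta(1)$. In both cases $d=O(L\log n)$. If $\varepsilon<\varepsilon_\alpha$ is a constant, then $d=O(\sqrt n)=O(L)$. $\square$

#### 3.1.4 Proof of Lemma 8

We may assume that $g$ is increasing. Let $\delta=\frac14\sqrt{d/n}\le\frac14$, so that $d=16\delta^2n$ and $\zeta=e^{-\delta^3n}$.

Draw $\boldsymbol x\sim\mathcal U$. Obtain $\boldsymbol y$ from it by changing each $-1$ to $+1$ independently with probability $\delta$. Then $\boldsymbol y\ge\boldsymbol x$, and $\boldsymbol y$ has density $\Lambda(y)=\prod_i(1+\delta y_i)$. Define
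$$(\mathrm K\psi)(y)=\sqrt{\Lambda(y)}\;\mathbf E[\psi(\boldsymbol x)\mid\boldsymbol y=y].$$
If $\psi$ vanishes outside an up-set, then so does $\mathrm K\psi$.

**Step 1: The output of $\mathrm K$ has almost no high-degree part.** We claim that, for every $\psi$,
$$\|(\mathrm K\psi)^{>d}\|_2^2\le\zeta^7\|\psi\|_2^2.\tag{6}$$

Consider first a single coordinate. Let $\theta\in[0,\pi/4]$ satisfy $\sin2\theta=\delta$, so that $\cos\theta\pm\sin\theta=\sqrt{1\pm\delta}$. Let $\rho=\sqrt{(1-\delta)/(1+\delta)}$. We have $\mathbf E[\boldsymbol x\mid\boldsymbol y=-1]=-1$ and $\mathbf E[\boldsymbol x\mid\boldsymbol y=1]=\rho^2$. Thus for $\psi(x)=a+bx$,
$$(\mathrm K\psi)(y)=a(\cos\theta+y\sin\theta)+\rho b(-\sin\theta+y\cos\theta).$$
It follows that
$$\begin{aligned}\|\mathrm T_{\sqrt{1+\delta}}\,\mathrm K\psi\|_2^2&=a^2+\rho^2b^2+\delta(a\sin\theta+\rho b\cos\theta)^2\\&\le(1+2\delta\sin^2\theta)\,a^2+(1+2\delta)\rho^2\,b^2\\&\le(1+\delta^3)(a^2+b^2).\end{aligned}$$
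The last line uses $2\sin^2\theta=1-\sqrt{1-\delta^2}\le\delta^2$ and $(1+2\delta)(1-\delta)\le1+\delta$.

On $n$ coordinates, $\mathrm T_{\sqrt{1+\delta}}\mathrm K$ is the $n$th tensor power of this operator. Its squared norm is therefore at most $(1+\delta^3)^n$. Hence
$$\|(\mathrm K\psi)^{>d}\|_2^2\le(1+\delta)^{-d}(1+\delta^3)^n\|\psi\|_2^2\le e^{-\delta d/2+\delta^3n}\|\psi\|_2^2=\zeta^7\|\psi\|_2^2.$$

**Step 2: Any excess of $g$ is greatly amplified under $\Lambda$.** Let $\eta=\max\{2\gamma,\zeta\}$, and fix $t\ge1+\eta$. Consider the up-set $A=\{g>t\}$ and its subsets
$$B=A\cap\{s\le\delta n\},\qquad B'=A\cap\{s\le5\delta n\}.$$
The function $\mathrm K\mathbf 1_B$ vanishes outside $A$, and $f\ge1+\eta$ on $A$. So Lemma 7 and (6) give
$$\|\mathrm K\mathbf 1_B\|_2^2\le\frac{4\zeta^7}{\eta}\,\mathcal U(B).$$

Given $\boldsymbol x$, the increment $s(\boldsymbol y)-s(\boldsymbol x)$ is nonnegative and has mean at most $2\delta n$. By Markov's inequality, each $x\in B$ is sent into $B'$ with probability at least $1/2$. Therefore
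$$\tfrac12\,\mathcal U(B)\le\Pr[\boldsymbol x\in B,\ \boldsymbol y\in B']=\big\langle\mathrm K\mathbf 1_B,\sqrt\Lambda\,\mathbf 1_{B'}\big\rangle\le\sqrt{\frac{4\zeta^7}{\eta}\,\mathcal U(B)\;\mathbf E[\Lambda\mathbf 1_{B'}]}.$$
That is, $\mathcal U(B)\le(16\zeta^7/\eta)\,\mathbf E[\Lambda\mathbf 1_{B'}]\le16\zeta\,\mathbf E[\Lambda\mathbf 1_{B'}]$. Integrating over $t\ge1+\eta$ and using $g\le f$ gives
$$\mathbf E\big[(g-1-\eta)_+\mathbf 1_{\{s\le\delta n\}}\big]\le16\zeta\;\mathbf E\big[f\Lambda\mathbf 1_{\{s\le5\delta n\}}\big].\tag{7}$$

**Step 3: Flatness limits the amplification.** Let $\beta=\operatorname{artanh}\delta\in[\delta,1.2\delta]$. Then $\Lambda=e^{\beta s}/Z$, where
$$1\le Z=\mathbf E\,e^{\beta s}=(1-\delta^2)^{-n/2}\le e^{3\delta^2n/4}.$$
Let $Q=\sum_{j=0}^d(\beta s/2)^j/j!$. This polynomial has degree at most $d$, and $\mathbf E[Q^2]\le\mathbf E\,e^{\beta|s|}\le2Z$. So (3) gives $\mathbf E[fQ^2]\le3Z$.

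If $0\le s\le5\delta n$, then $\beta s/2\le3\delta^2n\le d/2$. A Poisson variable with mean $\beta s/2$ then exceeds $d$ with probability at most $1/2$, which means that $Q\ge e^{\beta s/2}/2$. Moreover, $Q$ increases with $s$ for $s\ge0$, and $\Lambda\le1$ for $s\le0$. These facts give the pointwise bounds
$$\Lambda\mathbf 1_{\{s\le5\delta n\}}\le1+4Q^2/Z,\qquad\mathbf 1_{\{s>\delta n\}}\le4e^{-\delta^2n}Q^2.$$
Multiplying by $f$ and taking expectations,
$$\mathbf E\big[f\Lambda\mathbf 1_{\{s\le5\delta n\}}\big]\le13,\qquad\mathbf E\big[f\mathbf 1_{\{s>\delta n\}}\big]\le12e^{-\delta^2n/4}\le12\zeta.$$
Together with (7), these yield $\mathbf E(g-1)_+\le\eta+208\zeta+12\zeta\le2\gamma+221\zeta$. $\square$

#### 3.1.5 Proof of Lemma 9

We first bound the mass of $f$ above height $2$. For $t\ge2$, let $A_t=\{f>t\}$. Lemma 7 with $\eta=1$ and the first identity in (2) give $\mathbf I[\mathbf 1_{A_t}]\ge d\,\mathcal U(A_t)/2$. Integrating over $t\ge2$,
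$$\mathbf E(f-2)_+\le2\,\mathbf I[f]/d.$$
Consequently, the function $u=\min\{f,2\}-1$ satisfies
$$|u|\le1,\qquad u\le f-1,\qquad\mathbf Eu\ge-2\,\mathbf I[f]/d,\qquad\mathbf I[u]\le\mathbf I[f],\qquad\|u\|_1\ge\varepsilon.$$

Let $\ell=\ln(16/\varepsilon)$ and $\rho=e^{-\ell/d}$. Set $v=\operatorname{sign}(u)$, $\phi=1+\mathrm T_\rho v$ and $P=\phi^{\le d}$. Then $\|P\|_2\le\|\phi\|_2\le2$ and $\|\phi-P\|_2\le\rho^d=\varepsilon/16$. By (3),
$$\mathbf E[u\phi^2]\le\mathbf E[(f-1)P^2]+\|\phi-P\|_2\|\phi+P\|_2\le4\gamma+\varepsilon/4\le\varepsilon/2.$$
In the other direction, (1) gives $\langle\mathrm T_\rho u,v\rangle\ge\|u\|_1-\ell\,\mathbf I[f]/d$. Since $|\mathrm T_\rho v|\le1$,
$$\mathbf E[u\phi^2]=\mathbf Eu+2\langle\mathrm T_\rho u,v\rangle+\mathbf E[u(\mathrm T_\rho v)^2]\ge\|u\|_1-\frac{2(1+\ell)}{d}\,\mathbf I[f].$$
Comparing the two bounds gives $\mathbf I[f]\ge\varepsilon d/(4(1+\ell))$. Finally, $1+\ell\le\ln(44/\varepsilon)$. $\square$

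### 3.2 Lower Bound

#### 3.2.1 Useful Preliminaries

For a random distribution $\boldsymbol{\mathcal D}$, let $\mathrm{Adv}_m(\boldsymbol{\mathcal D})$ be the total variation distance between $\mathcal U^{\otimes m}$ and the law of $m$ samples from a single draw of $\boldsymbol{\mathcal D}$. If $\boldsymbol{\mathcal D}$ always lies in a given class, is always $\varepsilon$-far from uniform, and has $\mathrm{Adv}_m<4/5$, then the class has no $\varepsilon$-tester with $m$ samples.

For $V\subseteq[n]$ of size $w$, let $C_V$ be the indicator of the subcube $\{x:x_i=1\text{ for all }i\in V\}$. For a uniformly random $\boldsymbol V$ of size $w$,
$$\Pr[C_{\boldsymbol V}(x)=1]=\pi(|x|),\qquad\text{where }\ \pi(j):=\binom jw\Big/\binom nw.$$
If $w\le n/20$ and $3n/8\le j<n$, then
$$\frac{\pi(j+1)}{\pi(j)}=1+\frac w{j+1-w}\le1+\frac{4w}n,\qquad\pi(j)\ge\Big(\frac{j-w}n\Big)^w\ge4^{-w}.\tag{8}$$

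We also use McDiarmid's inequality [McD89]. If $\boldsymbol X$ is a function of independent variables, and changing the $i$th variable changes $\boldsymbol X$ by at most $c_i$, then $\mathbf E\,e^{t(\boldsymbol X-\mathbf E\boldsymbol X)}\le\exp(t^2\sum_ic_i^2/8)$ for all real $t$.

In both constructions below, one component is increasing and the other is decreasing.

#### 3.2.2 Hard Instances Above the Threshold

**Proposition 10.** *Let $w=\lfloor(\alpha^2n/384)^{1/3}\rfloor$. There is a random $\boldsymbol{\mathcal D}\in\mathcal M_\alpha$ whose support always has measure at most $2^{1-w/2}$, and which satisfies $\mathrm{Adv}_m(\boldsymbol{\mathcal D})=o(1)$ for $m\le2^{w/5}$.*

*Proof.* Let $R=\alpha n/(16w)$, which is at most $n/8$. Call layer $j$ *central* if $|j-n/2|\le R$. By Hoeffding's inequality, the other layers have total measure at most $2e^{-2R^2/n}\le2e^{-3w}\le2\cdot16^{-w}$.

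For central $j$, define
$$p_1(j)=1-\frac\alpha2+\frac{4w}n\Big(j-\frac n2\Big),\qquad p_2(j)=\frac\alpha2+\frac{4w}n\Big(j-\frac n2\Big).$$
Then $p_2(j)\in[\alpha/4,3\alpha/4]$ and $p_1(j)+p_2(n-j)=1$.

Each $p_i$ lies in $(0,1]$ and grows by $4w/n$ per layer, so it grows by a factor of at least $1+4w/n$. By (8), the ratio $q_i=p_i/\pi$ is increasing on the central layers and is at most $4^w$. Extend $q_i$ by $0$ below these layers and by its last value above them. For each $V$, put
$$f_V(x)=q_1(|x|)\,C_V(x)+q_2(n-|x|)\,C_V(-x).$$
The first term is increasing and the second is decreasing. By symmetry, their means do not depend on $V$.

Let $\bar f$ be the average of $f_V$ over all $V$. It equals $1$ on the central layers. Elsewhere one of the two terms vanishes, so $\bar f\le4^w$. Thus $\|\bar f-1\|_1\le2\cdot4^{-w}$. The same averaging shows that the decreasing term has mean at most $3\alpha/4+2\cdot4^{-w}$.

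Let $\mathcal D_V$ be the distribution with density $f_V/\mathbf E\bar f$. Its decreasing part has weight at most $\alpha$. The average of $\mathcal D_V$ over $V$ is within total variation distance $2\cdot4^{-w}$ of $\mathcal U$.

Now draw $N=\lfloor2^{w/2}\rfloor$ independent sets $\boldsymbol V_1,\dots,\boldsymbol V_N$, and let $\boldsymbol{\mathcal D}=\frac1N\sum_i\mathcal D_{\boldsymbol V_i}$. Grouping the increasing terms and the decreasing terms shows that $\boldsymbol{\mathcal D}\in\mathcal M_\alpha$. Its support has measure at most $2N2^{-w}\le 2^{1-w/2}$.

Generate each sample by first choosing its index $i\in[N]$. Conditioned on the $m$ indices being distinct, the samples are i.i.d. from the average of the $\mathcal D_V$. Hence $\mathrm{Adv}_m\le m^2/N+2m\cdot4^{-w}=o(1)$. $\square$

#### 3.2.3 Hard Instances Below the Threshold

**Proposition 11.** *There is a constant $c_\alpha\in(0,1/20]$ such that, for every integer $w\in[n^{1/4},n/20]$, some random $\boldsymbol{\mathcal D}\in\mathcal M_\alpha$ has the following properties.*

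1. *It always vanishes on a set of measure at least $\max\big\{\varepsilon_\alpha-6w^2/n,\ \ c_\alpha\min\{1,\sqrt n/w\}\big\}$.*
2. *It satisfies $\mathrm{Adv}_m(\boldsymbol{\mathcal D})=O(2^{-w/16})$ for $m\le2^{w/16}$.*

*Proof.* Let $F$ and $F'$ be independent random functions, each the OR of $N$ independent terms $C_{\boldsymbol V}$. Set
$$f=F+(1-F').$$
We write $\mathbb E$ for expectation over the terms, and keep $\mathbf E$ for expectation over the cube.

Let $z(j)=(1-\pi(j))^N$. This is the probability that $F(x)=0$ when $|x|=j$, and we also view $z$ as a function on the cube. For every $x$, we have $\mathbb Ef(x)=1$ and $\Pr[f(x)=0]=z(1-z)$.

**Choosing $N$.** Let $N$ be the least integer for which $\mathbf Ez\le\alpha-2/n$. One additional term lowers $\mathbf Ez$ by at most $2^{-w}$, so $\mathbf Ez\ge\alpha-3/n$.

Choose a constant $C_\alpha$ so that the *middle* layers, those with $|j-n/2|\le C_\alpha\sqrt n$, have total measure at least $1-\alpha/8$. On these layers, (8) gives $\pi(j)\ge(2/5)^w$. So $\lceil(5/2)^w\ln(8/\alpha)\rceil$ terms would already give $\mathbf Ez\le\alpha/4$. It follows that
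$$N4^{-w}\le2^{-w/2}.\tag{9}$$

**The expected measure of the zero set.** For $3n/8\le j<n$, convexity and (8) give
$$0\le z(j)-z(j+1)\le\frac{4w}n\cdot N\pi(j)(1-\pi(j))^{N-1}\le\frac{4w}n,\tag{10}$$
because the second factor is a binomial probability. Comparing $z$ with its value on layer $\lceil n/2\rceil$,
$$\mathbf{Var}[z]\le\Big(\frac{4w}n\Big)^2\cdot\frac{n+1}4+e^{-n/32}\le\frac{5w^2}n.$$
Therefore
$$\mathbf E[z(1-z)]=\mathbf Ez\,(1-\mathbf Ez)-\mathbf{Var}[z]\ge\varepsilon_\alpha-\frac3n-\frac{5w^2}n.\tag{11}$$

For large $w$ we need a different bound. The function $z$ is decreasing, and $\alpha/2\le\mathbf Ez\le1/2$. So $z\ge3\alpha/8$ on the lowest middle layer, and $z\le2/3$ on the highest. By (10), $z$ drops by at most $1/5$ per layer. Hence the first middle layer $j_0$ with $z(j_0)\le2/3$ has $z(j_0)\ge3\alpha/8$.

Applying (10) again, $z(j)\in[\alpha/4,3/4]$ whenever $|j-j_0|\le\min\{\sqrt n,\alpha n/(32w)\}$. Each of these layers has measure $\Omega(1/\sqrt n)$, so
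$$\mathbf E[z(1-z)]=\Omega\big(\min\{1,\sqrt n/w\}\big).\tag{12}$$

**Concentration.** Let $\boldsymbol X$ be one of $\mathbf EF$, $\mathbf EF'$, $\mathcal U(\{f=0\})$, or $\langle f-1,v\rangle$ for a fixed $v$ with $|v|\le1$. Replacing one of the $2N$ terms changes $\boldsymbol X$ by at most $2^{1-w}$. By McDiarmid's inequality and (9),
$$\mathbb E\,e^{t(\boldsymbol X-\mathbb E\boldsymbol X)}\le\exp\big(t^22^{-w/2}\big).\tag{13}$$

Let $\tau=2^{-w/8}$, which is $n^{-\omega(1)}$. Let $\mathcal G$ be the event that $\mathbf EF$, $\mathbf EF'$ and $\mathcal U(\{f=0\})$ are all within $\tau$ of their expectations. By (13), $\Pr[\mathcal G^c]\le6\exp(-2^{w/4}/4)$.

Define $\boldsymbol{\mathcal D}$ to have density $f/\mathbf Ef$, with the terms conditioned on $\mathcal G$. Its decreasing component has weight at most
$$\frac{\alpha-2/n+\tau}{1-2\tau}\le\alpha,$$
so $\boldsymbol{\mathcal D}\in\mathcal M_\alpha$. Item 1 follows from (11) and (12).

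**Indistinguishability.** We first ignore the conditioning and the normalization. Let $\Phi=\mathbb E[f^{\otimes m}]$, a function on $(\{\pm1\}^n)^m$. Jensen's inequality gives $\mathbf E\Phi=\mathbb E[(\mathbf Ef)^m]\ge1$. If $\tilde f$ is an independent copy of $f$, then
$$\mathbf E[\Phi^2]=\mathbb E\big[\langle f,\tilde f\rangle^m\big]\le\mathbb E\exp\Big(m\langle\tilde f-1,1\rangle+m\langle f-1,\tilde f\rangle\Big)\le\exp\big(5m^22^{-w/2}\big).$$
The last step applies (13) twice: to $f$ with $v=\tilde f/2$ and $t=2m$, and then to $\tilde f$ with $v=1$ and $t=m$. Hence
$$\|\Phi-1\|_1\le\sqrt{\mathbf E[\Phi^2]-1}=O(2^{-3w/16}).$$

Since $0\le f\le2$, replacing $\Phi$ by $\mathbb E[f^{\otimes m}\mathbf 1_{\mathcal G}]$ changes it pointwise by at most $2^m\Pr[\mathcal G^c]=O(2^{-w})$. On $\mathcal G$, the normalizing factor $(\mathbf Ef)^{-m}/\Pr[\mathcal G]$ equals $1\pm O(m\tau)=1\pm O(2^{-w/16})$. This proves Item 2. $\square$

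#### 3.2.4 Proof of Theorem 3

For a small enough $c$, Proposition 10 gives a lower bound of $2^{\Omega(n^{1/3})}$ for all $\varepsilon\le1-2^{-cn^{1/3}}$. For the second term of $L$, we apply Proposition 11.

- If $n^{-1/2}\le\varepsilon\le c_\alpha$, take $w=\lfloor c_\alpha\sqrt n/\varepsilon\rfloor$.
- If $c_\alpha<\varepsilon\le\varepsilon_\alpha-n^{-1/3}$, take $w=\lfloor\sqrt{n(\varepsilon_\alpha-\varepsilon)/6}\rfloor$.

In both cases $w\in[n^{1/4},n/20]$, the instances are $\varepsilon$-far from uniform, and $w=\Omega(L)$. For all remaining $\varepsilon$, we have $L=O(n^{1/3})$. $\square$

## 4 Testing Mixtures of Many Unate Distributions

### 4.1 Upper Bound

*Proof of Theorem 4.* We again run Algorithm 1, and as before we may assume $d<n$. Let $f=\sum_{j=1}^kg_j$ be a $d$-flat density, where $g_j\ge0$ has orientation $\sigma^{(j)}$. We must show that $f$ is not $\varepsilon$-far from uniform.

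For the first claim, take $d=\lceil C\sqrt{n\log k}\,\ln(e/\varepsilon)/\varepsilon\rceil$ and $r=\lceil\ln(2k)\rceil$. The assumption $d<n$ implies $\log k<n$, and hence $r\le d$. Let $s_j(x)=\sum_i\sigma^{(j)}_ix_i$. Then $\mathbf I[g_j]=\mathbf E[g_js_j]$ and $\mathbf E[s_j^{2r}]\le(2rn)^r$. Jensen's inequality and (3) give
$$\mathbf I[f]\le\sum_j\mathbf E[g_js_j]\le\mathbf E\Big[f\max_j|s_j|\Big]\le\Big(\sum_j\mathbf E[fs_j^{2r}]\Big)^{1/(2r)}\le(2k)^{1/(2r)}\sqrt{2rn}.$$
The right-hand side is $O(\sqrt{n\log k})$. For large $C$, Lemma 9 then shows that $f$ is not $\varepsilon$-far.

For the second claim, note that $(t-1)_+\le(1-1/k)t+(t-k)_+$ for all $t\ge0$. Note also that $(f-k)_+\le\sum_j(g_j-1)_+$. By Lemma 8,
$$\mathbf E(f-1)_+\le1-\frac1k+k(2\gamma+221\zeta).$$
This is less than $\varepsilon$ for $d=\lceil Cn^{1/3}\rceil$, with $C$ large enough in terms of $k$ and $\varepsilon$. $\square$

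### 4.2 Lower Bound

*Proof of Theorem 5.* Let $r=\lfloor\log_2k\rfloor$ and $n'=\lfloor n/r\rfloor$. In both claims $r\le n^{1/3}$, so $n'$ is large. Take $r$ disjoint blocks of $n'$ coordinates. On each block, place an independent instance from Proposition 11, with $\alpha=1/2$ and a common width $w$. Let $\boldsymbol{\mathcal D}$ be the product of these instances, with any leftover coordinates uniform.

A product of unate distributions on disjoint blocks is unate, so $\boldsymbol{\mathcal D}$ is a $2^r$-mixture. The blocks are independent, so $\mathrm{Adv}_m(\boldsymbol{\mathcal D})=O(r2^{-w/16})=o(1)$ for $m\le2^{w/16}$. If each factor vanishes on a set of measure at least $\varepsilon'$, then $\boldsymbol{\mathcal D}$ is at distance at least $1-(1-\varepsilon')^r$ from uniform.

For the first claim, let $\varepsilon_0=c_{1/2}/2$ and $\varepsilon'=2\varepsilon/r$. The hypotheses $\varepsilon\le\varepsilon_0$ and $r^3\le\varepsilon^2n$ give $(n')^{-1/2}\le\varepsilon'\le c_{1/2}$. We may therefore take
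$$w=\big\lfloor c_{1/2}\sqrt{n'}/\varepsilon'\big\rfloor=\Omega\big(\sqrt{nr}/\varepsilon\big).$$
The distance from uniform is at least $1-e^{-2\varepsilon}\ge\varepsilon$.

For the second claim, choose a constant $b>0$ with $1-(3/4+6b^2)^r\ge\varepsilon$. Take $w=\lfloor b\sqrt{n'}\rfloor=\Omega(\sqrt n)$ and $\varepsilon'=1/4-6b^2$. $\square$
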